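# Optimal Quantum Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of quantum queries needed to learn with an arbitrary convex Lipschitz loss in dimension $d$. In the Euclidean case, our algorithm reaches excess risk $\epsilon$ with $\tilde O(\sqrt d/\epsilon)$ queries. This improves the previous bounds $\tilde O(d/\epsilon)$ and $\tilde O(d^{5/8}/\epsilon^{3/2})$ and matches the lower bound of Sidford and Zhang. We also obtain matching upper and lower bounds for every $\ell_p$ norm. The quantum computer is used only to estimate $O(\log(1/\epsilon))$ means. The rest of the algorithm is a classical variance reduction method that requires no smoothness.

## 1 Introduction

Consider training a support vector machine with $d$ features on examples produced by a simulator. Stochastic gradient descent reaches excess risk $\epsilon$ after about $1/\epsilon^2$ runs of the simulator, and no classical method does better. A quantum computer can run the simulator in superposition, which lets it estimate the mean of a $d$-dimensional vector with only about $\sqrt d/\epsilon$ runs. For a linear loss, one such estimate solves the learning problem. The gradient of the hinge loss, however, can change abruptly as the predictor moves, and known quantum algorithms pay to estimate it again and again. This raises the question of whether learning is really harder than estimating one mean.

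We show that it is not, for any convex Lipschitz loss. Our algorithm occasionally computes an accurate average gradient. In between, it corrects this average using two subgradients evaluated on a single example. Without smoothness these corrections are large. Convexity still bounds them from one side in the direction of the optimum, and we construct an online learner for which this one-sided bound is enough.

### 1.1 Related Work

Quantum mean estimation gives a quadratic speedup for scalars (see Kothari and O'Donnell, 2023). Cornelissen, Hamoudi and Jerbi (2022) obtained the near-optimal rate for vectors, and their estimator is our only quantum subroutine.

Sidford and Zhang (2023) studied quantum stochastic convex optimization. They gave algorithms with $\tilde O(d^{3/2}/\epsilon)$ and $\tilde O(d^{5/8}/\epsilon^{3/2})$ queries, and proved a lower bound of $\Omega(\sqrt d/\epsilon)$ for $d=O(1/\epsilon^2)$. Marsden, O'Carroll, Sidford and Zhang (2025) improved the first bound to $\tilde O(d/\epsilon)$, and Luo et al. (2026) treat heavy-tailed noise. The optimal dependence on $d$ was left open.

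Those algorithms need only unbiased gradients of the risk. We work in the standard learning model (Shalev-Shwartz et al., 2009), where the loss of each example is convex and an example can be evaluated at more than one point. Our algorithm uses both properties. To our knowledge, the bounds above were also the best available in this model.

Other quantum results concern more specific problems. Chen and de Wolf (2023) study Lasso and ridge regression, and Li, Chakrabarti and Wu (2019) study margin maximization. Both count queries to individual entries of the data, whereas we count queries to whole subgradients. Zhang et al. (2024) combine quantum mean estimation with variance reduction for sums of $n$ functions, with bounds at least linear in $n$.

Our gradient estimate comes from SVRG (Johnson and Zhang, 2013), with many reference points as in SAGA (Defazio et al., 2014). The closest classical result is that of Mahdavi, Zhang and Jin (2013): for *smooth* losses, logarithmically many full gradients and $O(1/\epsilon)$ stochastic ones suffice. For non-smooth losses, Carmon, Livni and Yehudayoff (2024) split the loss into a linear part and a nonnegative Bregman divergence. They show that empirical risk minimization needs $\tilde O(1/\epsilon^2+d/\epsilon)$ examples. We use a similar splitting, but pay only $\tilde O(\sqrt d/\epsilon)$ for the nonnegative part.

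Our online learner is a form of continuous exponential weights, analyzed with the volume argument of Blum and Kalai (1999) and Hazan, Agarwal and Kale (2007). Penalties centered at the current prediction appear in MetaGrad (van Erven and Koolen, 2016). Density updates centered at the centroid appear in contextual search (Paes Leme, Podimata and Schneider, 2022). The bounds in these last two papers contain an additive term of order $d\log T$. We need a one-sided penalty and an additive term of order $\sqrt{d\log T}$.

## 2 Main Results

We begin with the learning problem. Fix $p\in[1,\infty]$, let $q$ be its conjugate exponent, and put $r=\max\{p,2\}$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\|\cdot\|_*$ for the $\ell_q$ norm. Predictors belong to a known convex body $K\subset\mathbb R^d$ contained in the unit ball of $\|\cdot\|$.

Examples $z$ are drawn from an unknown distribution $\mathcal D$ on a finite set of arbitrary size. Each loss $f(\cdot\,;z)$ is convex on $K$. At each $w\in K$ it has a designated subgradient $g(w;z)$ with $\|g(w;z)\|_*\le1$. We write
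$$L(w)=\mathbb E_z f(w;z),\qquad \nabla(w)=\mathbb E_z\, g(w;z),$$
and let $w^\star$ minimize the risk $L$ over $K$. The goal is to output $\bar w\in K$ with $\mathbb E L(\bar w)\le L(w^\star)+\epsilon$. Norm-constrained linear prediction with the hinge, absolute, quantile or logistic loss is a special case. We compare two kinds of access.

- **Classical access.** A query draws $z\sim\mathcal D$, or evaluates $g(w;z)$ at a chosen pair $(w,z)$.
- **Quantum access.** A query applies a unitary mapping $|0\rangle$ to $\sum_z\sqrt{\mathcal D(z)}\,|z\rangle$, or one mapping $|w,z,0\rangle$ to $|w,z,g(w;z)\rangle$. Inverses and controlled versions are allowed.

As in earlier work, we ignore the precision with which real numbers are stored. The notation $\tilde O$ hides factors polylogarithmic in $d$ and $1/\epsilon$.

We also fix a function $\psi:K\to[0,H]$ that is $1$-strongly convex with respect to $\|\cdot\|$. For $p\ge2$, take $\psi(w)=\|w\|_2^2/2$ and $H=d^{1-2/p}$. For $p<2$, put $s=\max\{p,\,1+1/\ln(ed)\}$ and take
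$$\psi(w)=\frac{e^2\|w\|_s^2}{2(s-1)},\qquad H=4\ln(ed).$$
This choice is valid because $\|w\|_p/e\le\|w\|_s\le\|w\|_p$, and $\|\cdot\|_s^2/2$ is $(s-1)$-strongly convex with respect to $\ell_s$ (Ball, Carlen and Lieb, 1994). In both cases $\sqrt{dH}=\tilde O(d^{1-1/r})$.

### 2.1 Baseline Algorithm

The basic quantum tool estimates an average gradient. For a finite list $U$ of points of $K$, let $\nabla_U=\frac1{|U|}\sum_{u\in U}\nabla(u)$. The next lemma is a direct consequence of the result of Cornelissen et al. (2022).

**Lemma 1.** *Given $U$ and $\alpha\in(0,1)$, a quantum procedure $\mathrm{Mean}(U,\alpha)$ makes $\tilde O(d^{1-1/r}/\alpha)$ queries and returns $b$ with $\|b\|_*\le1$ and $\mathbb E\|b-\nabla_U\|_*\le\alpha$.*

The number of queries does not depend on the length of $U$.

The simplest use of this tool, due to Sidford and Zhang, is to supply gradients to a cutting plane method. That method needs $\tilde O(d)$ gradients, so for $p=2$ the total is $\tilde O(d^{3/2}/\epsilon)$ queries. To reach $\tilde O(\sqrt d/\epsilon)$, we can afford only polylogarithmically many accurate estimates.

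Variance reduction suggests how to reuse an estimate $b\approx\nabla_U$. Draw $z\sim\mathcal D$ and a uniform $u\in U$, and estimate $\nabla(w)$ by $b+a$, where
$$a=g(w;z)-g(u;z).$$
For smooth losses, $a$ shrinks as $w$ and $u$ approach the optimum. For non-smooth losses it need not. Already for $f(w)=|w|$, we can have $|a|=2$ with both points arbitrarily close to the optimum. We therefore need another way to measure the size of $a$.

### 2.2 One-Sided Variance Reduction

Define the Bregman divergence of an example by
$$B_z(v,u)=f(v;z)-f(u;z)-\langle g(u;z),v-u\rangle\ge0 .$$
Expanding the definitions gives
$$\langle a,w^\star-w\rangle=B_z(w^\star,u)-B_z(w^\star,w)-B_z(w,u).$$
Writing $[x]_+=\max\{x,0\}$, we obtain
$$[\langle a,w^\star-w\rangle]_+\le B_z(w^\star,u). \tag{1}$$
The right-hand side does not depend on the current point $w$. We will see that its expectation decreases geometrically if $U$ is repeatedly replaced by the latest list of iterates. It remains to find an online learner whose regret is controlled by the left-hand side of (1).

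Fix a horizon $T\ge2$ and a vector $b$, and set
$$\varphi(x)=x+\tfrac12[x]_+,\qquad \lambda=\frac{d\ln T}{H},\qquad \eta=\frac{\sqrt\lambda}{1000}.$$
At round $t$, having seen $a_1,\dots,a_{t-1}$, the learner forms the probability density on $K$ given by
$$\mu_t(v)\ \propto\ \exp\Big(-\lambda\psi(v)-\eta t\langle b,v\rangle-\eta\sum_{i<t}\varphi\big(\langle a_i,v-w_i\rangle\big)\Big). \tag{2}$$
It predicts a point $w_t\in K$ within distance $1/T$ of the mean of $\mu_t$. The known vector $b$ enters one round early, as in optimistic online learning (Rakhlin and Sridharan, 2013).

**Theorem 1.** *Let $\|b\|_*\le1$ and $\|a_t\|_*\le2$ for all $t$, where $a_t$ may depend on $w_1,\dots,w_t$. Then for every $v\in K$,*
$$\sum_{t=1}^T\langle b+a_t,\,w_t-v\rangle\ \le\ \frac12\sum_{t=1}^T[\langle a_t,v-w_t\rangle]_+ +R(T),$$
*where $R(T)=2015\sqrt{dH\ln T}$.*

The One-Sided Variance Reduction algorithm runs this learner in stages.

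> **Algorithm 1: OSVR$(\epsilon)$**
>
> Let $U_0$ consist of one arbitrary point of $K$. For $k=1,2,\dots$:
>
> 1. Set $\alpha_k=(2/3)^k$. Let $T\ge2$ be the least integer with $R(T)/T\le\alpha_k/4$.
> 2. Compute $b=\mathrm{Mean}(U_{k-1},\alpha_k/8)$.
> 3. For $t=1,\dots,T$:
>    - compute $w_t$ from (2);
>    - independently draw $z_t\sim\mathcal D$ and a uniform $u_t\in U_{k-1}$;
>    - set $a_t=g(w_t;z_t)-g(u_t;z_t)$.
> 4. Set $U_k=(w_1,\dots,w_T)$. If $2\alpha_k\le\epsilon$, output the average $\bar w$ of $U_k$.

Our main result is the following guarantee.

**Theorem 2.** *For every $\epsilon\in(0,1)$, the output of OSVR satisfies $\mathbb EL(\bar w)\le L(w^\star)+\epsilon$. The algorithm calls Mean $O(\log(2/\epsilon))$ times and makes*
$$O\left(\frac{\sqrt{dH\ln(2dH/\epsilon)}}{\epsilon}\right)$$
*further classical queries. Its total number of queries is $\tilde O(d^{1-1/r}/\epsilon)$, which is $\tilde O(\sqrt d/\epsilon)$ for all $p\le2$.*

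For $p=2$, the bounds compare as follows, with logarithmic factors omitted.

| Method | Queries | Beats $1/\epsilon^2$ when |
|---|---|---|
| Sidford and Zhang (2023) | $d^{3/2}/\epsilon$ | $d\ll\epsilon^{-2/3}$ |
| Sidford and Zhang (2023) | $d^{5/8}/\epsilon^{3/2}$ | $d\ll\epsilon^{-4/5}$ |
| Marsden et al. (2025) | $d/\epsilon$ | $d\ll\epsilon^{-1}$ |
| OSVR | $\sqrt d/\epsilon$ | $d\ll\epsilon^{-2}$ |

Computing $w_t$ costs no queries. The density (2) is explicit and log-concave. Given a membership oracle for $K$ and a ball inside it, the mean can be approximated in randomized polynomial time (Lovász and Vempala, 2007).

Only step 2 is quantum. For a finite sum, it can be replaced by one pass over the data.

**Corollary 1.** *The average of $n$ losses satisfying our assumptions can be minimized to expected error $\epsilon$ with*
$$O\left(n\log\frac2\epsilon+\frac{\sqrt{dH\ln(2dH/\epsilon)}}{\epsilon}\right)$$
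*classical subgradient evaluations.*

For $p=2$ this is $\tilde O(n+\sqrt d/\epsilon)$. It improves on the bound $\tilde O(n+\sqrt n/\epsilon)$ when $d\ll n\ll1/\epsilon^2$. That bound uses proximal oracles and is optimal in high dimension (Woodworth and Srebro, 2016).

### 2.3 Lower bounds and negative results

Theorem 2 cannot be improved beyond logarithmic factors. For $p=2$, a lower bound of the following order is due to Sidford and Zhang (2023). In the appendix we give a direct proof for all $p$, which applies even if a query reveals the entire loss function of an example.

**Theorem 3.** *For every $p$, $d$ and $\epsilon\in(0,1/8)$, there is a body $K$ on which any quantum algorithm that guarantees expected excess risk $\epsilon$ needs at least*
$$\frac{\min\{d,(8\epsilon)^{-r}\}^{1-1/r}}{1536\,\epsilon}$$
*queries in the worst case. This holds even for linear losses.*

For fixed finite $p$, classical mirror descent uses $\tilde O(\epsilon^{-r})$ queries (Nemirovski and Yudin, 1983). The worst-case quantum query complexity is therefore
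$$\tilde\Theta\left(\min\left\{\frac{d^{1-1/r}}{\epsilon},\ \frac1{\epsilon^{r}}\right\}\right),$$
and for $p=\infty$ it is $\tilde\Theta(d/\epsilon)$. In the Euclidean case, up to logarithmic factors, quantum access helps exactly when $d$ is smaller than $1/\epsilon^2$.

The factor $\sqrt d$ in Theorem 1 is also necessary, for any online learner. Take the Euclidean unit ball, $b=0$ and $T=d$. Let $a_t=\sigma_te_t$, where $\sigma_t\in\{\pm1\}$ is the sign of the $t$-th coordinate of $w_t$. Against $v=-\sigma/\sqrt d$, every penalty term vanishes and the regret is at least $\sqrt d$.

## 3 Proof Sketch of Theorem 2

This section describes the argument for $p=2$. Full proofs are in the appendix.

Exponential weights with learning rate $\eta$ loses about $\eta\sigma^2$ in a round, where $\sigma$ is the standard deviation of $\langle a_t,v\rangle$ under $\mu_t$. The penalty $\frac12[\cdot]_+$ has its kink at the mean of $\mu_t$. Since $\mu_t$ is log-concave, the expected penalty is of order $\sigma$. It therefore pays for the round whenever $\eta\sigma$ is a small constant.

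The Gaussian prior forces $\sigma=O(1/\sqrt\lambda)$, so we may take $\eta$ of order $\sqrt\lambda$. The remaining regret is the cost of locating the comparator, which is of order $(d\ln T+\lambda)/\eta$. Choosing $\lambda=d\ln T$ makes this $O(\sqrt{d\ln T})$.

We measure the quality of a list by
$$\Gamma(U)=\frac1{|U|}\sum_{u\in U}\langle\nabla(u),u-w^\star\rangle .$$
This quantity bounds the excess risk of the average of $U$. It also bounds the expectation of the right-hand side of (1). In stage $k$, the regret controls $\Gamma(U_k)$ and the penalty is controlled by $\Gamma(U_{k-1})$. Each stage thus halves $\Gamma$ in expectation, up to the error of Mean and the term $R(T)/T$.

## 4 Discussion and Extensions

We have shown that quantum learning with convex Lipschitz losses is, up to logarithmic factors, no harder in the worst case than learning with linear losses.

The guarantee can be made to hold with high probability. Run OSVR $O(\log(1/\delta))$ times and compare the outputs using
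$$L(w)-L(w')=\mathbb E_z\int_0^1\langle g(w'+\tau(w-w');z),\,w-w'\rangle\,d\tau .$$
The integrand is bounded and monotone in $\tau$. A grid of spacing $\epsilon$ and scalar quantum mean estimation therefore give each difference to accuracy $O(\epsilon)$.

Restarts then handle a risk that is $\gamma$-strongly convex in $\ell_2$. A point with excess risk $\Delta$ lies within distance $\sqrt{2\Delta/\gamma}$ of $w^\star$. Running the algorithm on the part of $K$ within this distance halves $\Delta$ with $\tilde O(\sqrt{d/(\gamma\Delta)})$ queries. The total is $\tilde O(\sqrt{d/(\gamma\epsilon)})$.

Two questions remain open. First, inequality (1) uses one convex loss at two points. For the weaker oracle that only supplies unbiased gradients of the risk, our argument does not close the gap between $\sqrt d/\epsilon$ and $d/\epsilon$. Second, we have optimized queries rather than running time. An online learner that satisfies Theorem 1 with nearly linear work per round would speed up both OSVR and its classical version.

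## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.
- A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.
- T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.
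- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- T. Li, S. Chakrabarti and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- B. Luo, C. Liu, J. Allcock, S. Zhang and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.
- M. Mahdavi, L. Zhang and R. Jin. Mixed optimization for smooth functions. *NIPS*, 2013.
- A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*, 2025.
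- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Y. Zhang, C. Zhang, C. Fang, L. Wang and T. Li. Quantum algorithms and lower bounds for finite-sum optimization. *ICML*, 2024.

## A Proofs

### A.1 Proof of Lemma 1

We use the following result of Cornelissen, Hamoudi and Jerbi (2022). Let $X$ be a random vector in $\mathbb R^d$ with $\|X\|_2\le1$. Suppose we have a unitary preparing its probability space and a unitary evaluating $X$. Then $\mathbb EX$ can be estimated to $\ell_\infty$ error $\rho$, with probability at least $1-\delta$, using these unitaries and their inverses $\rho^{-1}\mathrm{polylog}(d/(\rho\delta))$ times.

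Let $X=g(u;z)$, where $u$ is uniform in $U$ and $z\sim\mathcal D$, so that $\mathbb EX=\nabla_U$. Since $U$ is known, each of the two unitaries costs one query. We have $\|X\|_2\le M$ for $M=d^{\max\{0,\,1/2-1/q\}}$.

Apply the result to $X/M$ with $\rho=\alpha/(4Md^{1/q})$ and $\delta=\alpha/4$, and multiply the estimate by $M$. This gives $\tilde b$ with $\|\tilde b-\nabla_U\|_*\le\alpha/4$, except with probability $\alpha/4$. Since $Md^{1/q}=d^{1-1/r}$, the number of queries is as claimed.

Return $b=\tilde b/\max\{1,\|\tilde b\|_*\}$. Since $\|\nabla_U\|_*\le1$,
$$\|b-\tilde b\|_*=[\|\tilde b\|_*-1]_+\le\|\tilde b-\nabla_U\|_* .$$
The error of $b$ is thus at most $\alpha/2$ on success and at most $2$ always. Its expectation is at most $\alpha$. ∎

### A.2 Proof of Theorem 1

We first recall the standard variance bound for strongly log-concave densities, with a proof that covers general norms.

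**Lemma 2.** *Let $\mu\propto e^{-V}$ on $K$, where $V$ is $\lambda$-strongly convex with respect to $\|\cdot\|$. Then $\mathrm{Var}_{v\sim\mu}\langle a,v\rangle\le\|a\|_*^2/\lambda$ for every $a$.*

**Proof.** For $x,y\in K$ and $\tau>0$, strong convexity gives
$$\frac{\tau\langle a,x-y\rangle-V(x)-V(y)}2
\le\frac{\tau\|a\|_*\|x-y\|}2-\frac{\lambda\|x-y\|^2}8-V\Big(\frac{x+y}2\Big)
\le\frac{\tau^2\|a\|_*^2}{2\lambda}-V\Big(\frac{x+y}2\Big).$$
The Prékopa–Leindler inequality states that if nonnegative integrable functions satisfy $h(\frac{x+y}2)\ge\sqrt{h_1(x)h_2(y)}$ for all $x,y$, then $(\int h)^2\ge\int h_1\int h_2$. Apply it to
$$h_1=e^{\tau\langle a,\cdot\rangle-V},\qquad h_2=e^{-\tau\langle a,\cdot\rangle-V},\qquad h=e^{\tau^2\|a\|_*^2/(2\lambda)-V},$$
all extended by zero outside $K$. We obtain
$$\mathbb E_\mu e^{\tau\langle a,v\rangle}\cdot\mathbb E_\mu e^{-\tau\langle a,v\rangle}\le e^{\tau^2\|a\|_*^2/\lambda}.$$
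As $\tau\to0$, the left-hand side is $1+\tau^2\,\mathrm{Var}\langle a,v\rangle+o(\tau^2)$. Comparing second-order terms proves the claim. ∎

The next lemma shows that the kink of $\varphi$ pays for the variance.

**Lemma 3.** *Let $X$ be a real log-concave random variable with mean zero and standard deviation $\sigma\le1/500$. Then $\mathbb Ee^{-\varphi(X)}\le1$.*

**Proof.** We may assume $\sigma>0$. Log-concavity gives $\mathbb P[|X|>x\sigma]\le e^{1-x}$ for all $x\ge0$ (Lovász and Vempala, 2007, Section 5). Integrating this bound gives $\mathbb E|X|^j\le e\,j!\,\sigma^j$ for every integer $j\ge1$.

By Cauchy–Schwarz, $\sigma^4\le\mathbb E|X|\cdot\mathbb E|X|^3$, so $\mathbb E|X|\ge\sigma/(6e)$. Since $X$ has mean zero,
$$\mathbb E\varphi(X)=\tfrac12\mathbb E[X]_+=\tfrac14\mathbb E|X|\ge\sigma/66 .$$
Expanding the exponential and using $|\varphi(x)|\le\frac32|x|$, we get
$$\mathbb Ee^{-\varphi(X)}\le1-\frac\sigma{66}+e\sum_{j\ge2}\Big(\frac{3\sigma}2\Big)^j\le1-\frac\sigma{66}+7\sigma^2\le1. \qquad ∎$$

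We now prove the theorem. Define
$$h_t(v)=\langle b,v-w_t\rangle+\varphi(\langle a_t,v-w_t\rangle),\qquad
Z_t=\int_K\exp\Big(-\lambda\psi(v)-\eta\sum_{i\le t}h_i(v)\Big)dv .$$
Each $h_t$ is convex and $4$-Lipschitz with respect to $\|\cdot\|$. The theorem is equivalent to the inequality $-\sum_th_t(v)\le R(T)$.

**An upper bound on $Z_T$.** Fix $t$ and the realized vector $a_t$. Let $m_t$ be the mean of $\mu_t$, and define $\bar h_t$ like $h_t$ with $m_t$ in place of $w_t$. Since $\|w_t-m_t\|\le1/T$, we have $h_t\ge\bar h_t-4/T$. Put
$$Y_t=\int_K\exp\Big(-\lambda\psi(v)-\eta\sum_{i<t}h_i(v)-\eta\langle b,v-m_t\rangle\Big)dv .$$
The integrand is proportional to the density (2), so it equals $Y_t\mu_t(v)$. Jensen's inequality gives
$$Z_{t-1}=Y_t\,\mathbb E_{\mu_t}e^{\eta\langle b,v-m_t\rangle}\ge Y_t .$$

Let $X=\eta\langle a_t,v-m_t\rangle$ for $v\sim\mu_t$. This variable has mean zero, and it is log-concave because it is an affine image of a log-concave vector. The negative logarithm of (2) is $\lambda$-strongly convex. By Lemma 2, the standard deviation of $X$ is at most $2\eta/\sqrt\lambda=1/500$. Since $\varphi$ is positively homogeneous, Lemma 3 gives
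$$Z_t\le e^{4\eta/T}\,Y_t\,\mathbb Ee^{-\varphi(X)}\le e^{4\eta/T}Z_{t-1}.$$
Iterating and using $\psi\ge0$, we obtain
$$Z_T\le e^{4\eta}\,\mathrm{vol}(K). \tag{3}$$

**A lower bound on $Z_T$.** Fix $v\in K$. The set $(1-\frac1T)v+\frac1TK$ is contained in $K$ and has volume $T^{-d}\,\mathrm{vol}(K)$. Its points are within distance $2/T$ of $v$, so on this set $\sum_th_t$ is at most $\sum_th_t(v)+8$. Hence
$$Z_T\ge T^{-d}\,\mathrm{vol}(K)\exp\Big(-\lambda H-\eta\sum_th_t(v)-8\eta\Big). \tag{4}$$

**Combining the bounds.** From (3) and (4),
$$-\sum_th_t(v)\le\frac{d\ln T+\lambda H}\eta+12=2000\sqrt{dH\ln T}+12 .$$
This is at most $R(T)$, because $dH\ge1$ and $15\sqrt{\ln2}>12$. ∎

### A.3 Proof of Theorem 2

Recall $\Gamma(U)$ from Section 3. The following lemma describes one stage.

**Lemma 4.** *For every stage $k$, we have $\mathbb E[\Gamma(U_k)\mid U_{k-1}]\le\frac12\Gamma(U_{k-1})+\frac12\alpha_k$.*

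**Proof.** Write $U=U_{k-1}$ and condition on it throughout. The pair $(z_t,u_t)$ is independent of $b$ and $w_t$, so
$$\mathbb E[a_t\mid b,w_t]=\nabla(w_t)-\nabla_U .$$
Using $\|w_t-w^\star\|\le2$ and Lemma 1, we get
$$\mathbb E\,\frac1T\sum_t\langle b+a_t,w_t-w^\star\rangle\ \ge\ \mathbb E\,\Gamma(U_k)-2\,\mathbb E\|b-\nabla_U\|_*\ \ge\ \mathbb E\,\Gamma(U_k)-\frac{\alpha_k}4. \tag{5}$$
By (1) and the optimality of $w^\star$,
$$\mathbb E[\langle a_t,w^\star-w_t\rangle]_+\le\mathbb EB_{z_t}(w^\star,u_t)
=\frac1{|U|}\sum_{u\in U}\big(L(w^\star)-L(u)+\langle\nabla(u),u-w^\star\rangle\big)\le\Gamma(U). \tag{6}$$

Theorem 1 holds for every realization, since $\|b\|_*\le1$ and $\|a_t\|_*\le2$. Apply it with $v=w^\star$, divide by $T$, and take expectations. Together with (5), (6) and $R(T)/T\le\alpha_k/4$, this proves the lemma. ∎

We show by induction that $\mathbb E\,\Gamma(U_k)\le2\alpha_k$. For $k=0$ we have $\Gamma(U_0)\le2=2\alpha_0$. For $k\ge1$, Lemma 4 gives
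$$\mathbb E\,\Gamma(U_k)\le\alpha_{k-1}+\tfrac12\alpha_k=2\alpha_k .$$
Since $\nabla(u)$ is a subgradient of $L$ at $u$, Jensen's inequality gives $L(\bar w)-L(w^\star)\le\Gamma(U_k)$ at the last stage. There $2\alpha_k\le\epsilon$, which proves the risk bound.

It remains to count queries. There are $O(\log(2/\epsilon))$ stages, and $\sum_k1/\alpha_k=O(1/\epsilon)$. Stage $k$ has
$$T=O\big(\sqrt{dH\ln(2dH/\alpha_k)}\,/\alpha_k\big)$$
rounds, each making three classical queries. Its call to Mean makes $\tilde O(d^{1-1/r}/\alpha_k)$ queries. Summing over $k$ and using $\sqrt{dH}=\tilde O(d^{1-1/r})$ completes the proof. ∎

### A.4 Proof of Corollary 1

Let $\mathcal D$ be uniform on $\{1,\dots,n\}$. At the start of stage $k$, draw a uniform point $u^{(i)}\in U_{k-1}$ for each $i$. Replace step 2 by
$$b=\frac1n\sum_{i=1}^ng(u^{(i)};i),$$
which costs $n$ evaluations. In step 3, take $u_t=u^{(z_t)}$.

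Given the past, $b+a_t$ has expectation exactly $\nabla(w_t)$, so the outer inequality in (5) holds. Given only $U_{k-1}$, the pair $(z_t,u_t)$ has the same distribution as before, so (6) holds. The rest of the proof of Theorem 2 is unchanged. ∎

### A.5 Proof of Theorem 3

We hide one sign in each of $n$ directions and show that a good learner must recover most of them. We then bound the rate at which it can do so, using the adversary method of Ambainis (2002).

**The instances.** Let $n$ be the largest power of two not exceeding $\min\{d,(8\epsilon)^{-r}\}$. Let $m$ be the largest odd integer not exceeding $n^{-1/r}/(8\epsilon)$. The latter quantity is at least $1$, so $m\ge n^{-1/r}/(24\epsilon)$.

Define an $n\times d$ matrix $A$ whose last $d-n$ columns are zero. For $p\ge2$, its first $n$ columns form the identity matrix. For $p<2$, they form $n^{-1/q}$ times a Hadamard matrix with entries $\pm1$. In both cases each row $A_j$ satisfies $\|A_j\|_*=1$. Set
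$$K=\{w:\|w\|_p\le1,\ \|Aw\|_r\le1\}.$$
The image $AK$ is the whole unit ball of $\ell_r^n$. This is clear for $p\ge2$. For $p<2$, the Hadamard block is invertible, and every $w$ supported on the first $n$ coordinates satisfies $\|w\|_p\le n^{1/p-1/2}\|w\|_2=\|Aw\|_2$.

An instance is a matrix $S\in\{\pm1\}^{n\times m}$ whose row sums $\sigma_1,\dots,\sigma_n$ all belong to $\{\pm1\}$. An example $z=(j,i)$ is uniform over the entries, and its loss is
$$f(w;z)=-S_{ji}\langle A_j,w\rangle .$$
Writing $y=Aw$, the risk is $-\langle\sigma,y\rangle/(nm)$. Its minimum over $K$ is $-\Delta$, where $\Delta=n^{-1/r}/m\ge8\epsilon$.

**A good learner recovers most signs.** Let $\beta$ be the fraction of indices with $\mathrm{sgn}(y_j)=\sigma_j$, where $\mathrm{sgn}(0)=1$. Hölder's inequality gives $\langle\sigma,y\rangle\le(\beta n)^{1-1/r}$. The excess risk is therefore at least
$$\Delta(1-\beta^{1-1/r})\ge\Delta(1-\sqrt\beta)\ge\Delta(1-\beta)/2 .$$
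An algorithm with expected excess risk at most $\epsilon$ thus has $\mathbb E\beta\ge3/4$ on every instance.

**The effect of one query.** Choose $S$ uniformly among the instances and $j$ uniformly among the rows. Choose $i$ uniformly among the $(m+1)/2$ positions with $S_{ji}=\sigma_j$. Flip this entry to obtain an instance $S'$, whose $j$-th row sum is $-\sigma_j$. The flip is an involution on a set of equally likely triples, so $(S,j,i)$ and $(S',j,i)$ have the same distribution.

Consider an algorithm making $N$ queries, with its measurements deferred to the end. Let $\xi_S^t$ be its state after $t$ queries on instance $S$. The sampling unitary does not depend on $S$. The loss oracles for $S$ and $S'$ preserve the example register and differ only when it contains $(j,i)$. If $\Pi_{ji}$ projects onto that value, then
$$\big|\langle\xi_S^{t+1},\xi_{S'}^{t+1}\rangle-\langle\xi_S^t,\xi_{S'}^t\rangle\big|
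\le2\|\Pi_{ji}\xi_S^t\|_2\,\|\Pi_{ji}\xi_{S'}^t\|_2
\le\|\Pi_{ji}\xi_S^t\|_2^2+\|\Pi_{ji}\xi_{S'}^t\|_2^2 .$$
Given $S$, the pair $(j,i)$ is uniform over $n(m+1)/2$ values. The first term on the right therefore has expectation at most $2/(nm)$, and by symmetry so does the second. The initial states coincide, so
$$\mathbb E\|\xi_S^N-\xi_{S'}^N\|_2^2\le\frac{8N}{nm}. \tag{7}$$

**Conclusion.** Consider the event that the output satisfies $\mathrm{sgn}(y_j)=\sigma_j$, where $\sigma_j$ is the row sum of $S$. Its average probability is at least $3/4$ when the algorithm runs on $S$, and at most $1/4$ when it runs on $S'$. The probabilities of an event in two pure states differ by at most the Euclidean distance between the states. Hence $\mathbb E\|\xi_S^N-\xi_{S'}^N\|_2\ge1/2$. By (7) and Jensen's inequality,
$$N\ge\frac{nm}{32}\ge\frac{n^{1-1/r}}{768\,\epsilon}.$$
Since $n\ge\frac12\min\{d,(8\epsilon)^{-r}\}$, the theorem follows. ∎
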